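# On agent-independent feasibility guarantees in multi-agent optimization with shared scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs in which each of $N$ agents has an $n$-dimensional decision and its own uncertain convex constraint. The agents are coupled through a $p$-dimensional aggregate and all rely on the same scenarios. We ask how many scenarios are needed to obtain a decision that costs no more than the robust optimum and gives each agent a violation probability of at most $\epsilon$, with confidence $1-\beta$. We first show that the scenario optimizer may need order $N/\epsilon$ scenarios, even for $n=p=2$. We then construct a decision rule that needs only $O(n^2\epsilon^{-1}\ln(np/\beta))$ scenarios, whatever the number of agents. The result is distribution-free and requires no margin, uniqueness or bound on the complexity of the constraints. Finally, we prove that no rule avoids the logarithm of $p$. For every fixed $n\ge2$, the optimal number of scenarios is therefore $\Theta(\epsilon^{-1}\ln(\min\{N,p\}/\beta))$. The results are applied to electric vehicle charging.

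## 1. Introduction

### 1.1 Background

Power networks, transport systems and markets consist of many agents that make small decisions and interact through a few shared quantities. Their constraints are often driven by a common source of uncertainty, such as the weather. A historical record then provides one scenario per day for the whole population, with unknown dependence between the agents.

The scenario approach [2], [3] enforces the constraints on the recorded scenarios and bounds the probability that the optimizer violates a new one. Its sample size is proportional to the total number of decision variables, and hence to the number of agents. Since a record does not become longer when agents join, this limits its use for large populations.

Pantazis, Fele and Margellos [1] address this issue in two settings. When uncertainty enters only an aggregative cost, they use the support rank [4] to obtain an agent-independent certificate. When it enters the constraints, they certify the entire feasible set *a posteriori*, but the certificate deteriorates as the population grows. Whether agent independence is possible under uncertain local constraints is not resolved there.

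### 1.2 Challenges and main contributions

The probability that *some* agent is violated cannot be agent independent, since the agents' critical events may be disjoint. The natural target is each agent's own violation probability. Two kinds of results apply to it.

The first kind gives every agent an independent data set [4], [5], [6]. One can then condition on the data of the other agents. With a single record and dependent uncertainties, this requires splitting the record into $N$ parts. The second kind uses uniform convergence. It allows shared scenarios, but needs a bound on the VC dimension of the constraints [7], or a margin together with further structure [8]. Convexity provides neither, even in the plane.

Our contributions assume only convexity and compactness.

1. We show that the support rank bound fails under shared scenarios. In a linear program with one coupling constraint, the unique scenario optimizer needs order $N/\epsilon$ scenarios to protect even a single producer (Proposition 1).
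2. We show that a different decision has an *a priori*, agent-independent certificate and costs no more than the scenario optimizer (Theorem 2). It is built from solutions on random subsamples. These may come from any solver that returns feasible points, and they determine an entire certified region for each agent (Theorem 1).
3. We prove a lower bound for all decision rules (Theorem 3). For each fixed $n\ge2$ it matches the upper bound in $N$, $p$, $\epsilon$ and $\beta$ simultaneously (Corollary 2).

| Decision | Uncertainty | Number of scenarios | Result |
|---|---|---|---|
| Scenario optimizer | Constraints, shared data | $O((Nn+\ln\frac1\beta)/\epsilon)$ | [3] |
| Scenario optimizer | Constraints, separate data | $O((n+\ln\frac1\beta)/\epsilon)$ per agent | [4] |
| Entire feasible set | Constraints, shared data | *A posteriori*, agent dependent | Thm. 2 of [1] |
| Scenario optimizer | Aggregative cost only | $O((n+\ln\frac1\beta)/\epsilon)$ | Thm. 3 of [1] |
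| **Scenario optimizer** | **Constraints, shared data** | $\Omega(N/\epsilon)$ | **Prop. 1** |
| **Subsampling rule** | **Constraints, shared data** | $O(n^2\ln(np/\beta)/\epsilon)$ | **Thm. 2** |
| **Any rule**, $N\ge p/n\ge8$ | **Constraints, shared data** | $\Omega((n\ln\frac pn+\ln\frac1\beta)/\epsilon)$ | **Thm. 3** |

*Table 1: Main results (bold) and the closest earlier work. The lower bounds are for $n\ge2$.*

Several ingredients have precedents. Solving on subsamples is bagging [9]. Combining solutions through deep points or Helly-type arguments appears in [10], [11], where the analysis rests on accurate base learners or on a finite VC dimension. Here every subsample solution may be unreliable, and the VC dimension may be infinite. Our use of scenarios that belong to only one of several subsamples follows the idea of superimposed codes [12]. Lemma 1 combines Forster's normalization [13] with a balancing argument. A closely related combination appears in [14], and we claim no novelty for that technique. Lemma 2 is in the spirit of the Shapley–Folkman lemma [15].

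Section 2 introduces the setting and examines the scenario optimizer. Section 3 gives the agent-independent guarantees and Section 4 the lower bound. Section 5 treats electric vehicle charging, and Section 6 concludes.

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$. Agent $i\in[N]$ chooses $x_i\in X_i\subset\mathbb R^n$, and $x=(x_i)_i\in X=\prod_iX_i$. The uncertainty $\theta$ is defined on $(\Theta,\mathcal F,\mathbb P)$, with $\mathbb P$ unknown, and $\theta_1,\dots,\theta_M$ are i.i.d. scenarios. The symbol $\Pr$ refers jointly to the scenarios and to any independent randomization. The Euclidean norm is $|\cdot|$, the positive semi-definite order is $\preceq$, and $\epsilon,\beta\in(0,1)$.

## 2. Optimization programs with shared uncertainty in the local constraints

### 2.1 Optimization setting

Let $\sigma(x)=\sum_iB_ix_i$, with $B_i\in\mathbb R^{p\times n}$, and let $J(x)=g(\sigma(x))$. Consider the scenario program

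$$
\mathrm P_M:\quad \min_{x\in X}J(x)\quad\text{subject to}\quad x_i\in X_i(\theta_m),\quad i\in[N],\ m\in[M],
$$

and denote its value by $J_M^*$.

**Assumption 1.**
1. Each $X_i$ is compact and convex.
2. Each $X_i(\theta)\subseteq X_i$ is non-empty, closed and convex, and $\theta\mapsto\operatorname{dist}(z,X_i(\theta))$ is measurable for every $z$.
3. The function $g:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous.

Infinite values of $g$ encode coupling constraints. Continuous convex local costs can be included through epigraph variables, which raises $n$ and $p$ by one. Taking $p=Nn$ allows arbitrary convex coupling.

**Definition 1.** The violation probability of agent $i$ at a point $z$, and on a set $Q$, is

$$
V_i(z)=\mathbb P\{\theta: z\notin X_i(\theta)\},\qquad \mathbb V_i(Q)=\sup_{z\in Q}V_i(z).
$$

The robust value is $J^*_{\rm rob}=\inf\{J(x):x\in X,\ V_i(x_i)=0\text{ for all }i\}$.

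We consider only distributions with $J^*_{\rm rob}<\infty$. Then $\mathrm P_M$ has a minimizer and $J_M^*\le J^*_{\rm rob}$, almost surely.

**Definition 2.** A decision rule maps the scenarios to a possibly random $\hat x\in X$. It may depend on the program, but not on $\mathbb P$. It is $(\epsilon,\beta)$-certified if, for every $\mathbb P$ with $J^*_{\rm rob}<\infty$ and every agent $i$,

$$
\Pr\{J(\hat x)\le J^*_{\rm rob}\ \text{ and }\ V_i(\hat x_i)\le\epsilon\}\ge1-\beta .
$$

We denote by $M^*=M^*(N,n,p,\epsilon,\beta)$ the smallest $M$ for which every program of these dimensions satisfying Assumption 1 has such a rule.

### 2.2 Agent dependence of the scenario optimizer

Each local constraint has support rank at most $n$. Nevertheless, the other agents can pass the entire sample to an agent through the aggregate, and that agent can then overfit.

**Proposition 1.** Let $N$ be even and $\epsilon\le1/2$. There are a program with $n=p=2$ and a distribution such that $\mathrm P_M$ is a linear program with a unique minimizer $x^*$, and

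$$
\Pr\{V_i(x_i^*)>\epsilon\ \text{ for all } i>N/2\}\ge1-8\epsilon M/N .
$$

*Proof.* Let $q=N/2$ and $\Theta=\{0,\dots,q\}$, with mass $2\epsilon/q$ on each $j\ge1$. For $T\subseteq[q]$ put $t_T=\sum_{j\in T}2^{-j}$. These numbers are distinct. Write $x_i=(u_i,v_i)$, and minimize $\sum_iv_i$ subject to $\sum_iu_i=0$.

Agent $j\le q$ is a consumer with $X_j=[-q,0]\times\{0\}$. Scenario $j$ imposes $u_j\le-q2^{-j}$ on it, and other scenarios impose nothing. Each agent $i>q$ is a producer with

$$
X_i=X_i(0)=\operatorname{conv}\{(t_T,t_T^2):T\subseteq[q]\},\qquad X_i(j)=\operatorname{conv}\{(t_T,t_T^2):j\in T\}.
$$

Let $T$ be the set of non-zero scenarios observed. At a feasible point, the producers satisfy $v_i\ge u_i^2$ and their average $u_i$ is at least $t_T$. By strict convexity, the unique minimizer has minimal consumption and places every producer at $(t_T,t_T^2)$.

This is an extreme point of $X_i$, so it lies outside $X_i(j)$ for every $j\in[q]\setminus T$. Hence $V_i(x^*_i)=2\epsilon(1-|T|/q)$ for all producers. Finally, $\mathbb E|T|\le2\epsilon M$ gives $\Pr\{|T|\ge q/2\}\le8\epsilon M/N$. ∎

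## 3. Agent-independent probabilistic feasibility guarantees

### 3.1 Guarantees for an entire local region

For $I\subseteq[M]$ let $C_i(I)=X_i\cap\bigcap_{m\in I}X_i(\theta_m)$.

**Definition 3.** A solver is a family of measurable maps that assigns to a subsample $(\theta_m)_{m\in I}$ a point $y$ with $y_i\in C_i(I)$ for all $i$, almost surely. It is exact if $y$ minimizes $J$ over $\prod_iC_i(I)$.

A solver may thus return a suboptimal point or an equilibrium of a game.

Put $k=2n+2$ and fix $L\ge k$. Draw $I_1,\dots,I_L\subseteq[M]$ by including each index in each set independently with probability $1/k$. Let $y^l$ be the output of the solver on the subsample indexed by $I_l$.

**Definition 4.** The deep region of agent $i$ is

$$
Q_i=\bigcap_{D\subseteq[L],\ |D|=k-1}\operatorname{conv}\{y_i^l:l\notin D\}.
$$

We will use two properties of this region.

* **(Q1)** If an affine function $f$ is non-negative at some point of $Q_i$, then $f(y_i^l)\ge0$ for at least $k$ indices $l$. Otherwise, a set $D$ containing these indices would give $f<0$ on $Q_i$.
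* **(Q2)** If $A\subseteq[L]$ and $|A|>K:=(n+1)(k-1)$, then $\operatorname{conv}\{y_i^l:l\in A\}$ meets $Q_i$. Indeed, any $n+1$ of the sets $\operatorname{conv}\{y_i^l:l\in A\setminus D\}$ share a point, and Helly's theorem applies.

We first show that an unreliable point lies in a fixed halfspace that the sampled feasible set rarely meets.

**Lemma 1.** Consider Assumption 1. If $z\in X_i$ and $V_i(z)>\epsilon$, there is a deterministic affine function $f$ with $f(z)>0$ and

$$
\Pr\{C_i([s])\cap\{f\ge0\}\ne\emptyset\}\le20n\,e^{-\epsilon s/(44n)},\qquad s=0,\dots,M. \tag{1}
$$

*Proof.* Translate and scale so that $z=0$ and $X_i$ lies in the unit ball. Let $a=a(\theta)$ be the point of $X_i(\theta)$ nearest to $0$. Then $\mathbb P\{a\neq0\}>\epsilon$ and

$$
a^Ty\ge|a|^2\quad\text{for all }y\in X_i(\theta). \tag{2}
$$

*Step 1: normalization.* Put $\gamma=\epsilon/n$ and $\Sigma_0=(1+1/\gamma)I$, and define

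$$
\Sigma_{t+1}=2^{-t-1}I+\frac1\gamma\,\mathbb E\frac{aa^T}{1+s_t},\qquad s_t=a^T\Sigma_t^{-1}a .
$$

The expectation is monotone in $\Sigma_t$, and $\Sigma_1\preceq\Sigma_0$. Hence $\Sigma_t$ decreases to some $\Sigma\succeq0$, and $1/(1+s_t)$ decreases to some $w(\theta)\ge0$. Let $b=\sqrt w\,a$. Passing to the limit in the recursion and in $aa^T/(1+s_t)\preceq\Sigma_t$ gives

$$
\mathbb E\,bb^T=\gamma\Sigma,\qquad bb^T\preceq\Sigma .
$$

Moreover, $\mathbb E[s_t/(1+s_t)]\le\gamma\operatorname{tr}(\Sigma_t^{-1}\Sigma_{t+1})\le\epsilon$. If $\Sigma$ were zero, the left side would tend to $\mathbb P\{a\ne0\}>\epsilon$. Thus $\Sigma\neq0$.

Work in the range of $\Sigma$, which contains $b$, and set $u=\Sigma^{-1/2}b$. Then $|u|\le1$ and $\mathbb E\,uu^T=\gamma I$. Write $\bar u=\mathbb Eu$ and $c=\mathbb Eb$.

*Step 2: balancing.* We claim that, for every $s$,

$$
\Pr\Big\{\inf_{y\in C_i([s])}c^Ty\le0\Big\}\le18n\,e^{-\mu/22},\qquad \mu=\gamma h,\quad h=\lfloor s/2\rfloor. \tag{3}
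$$

This is trivial for $\mu<22$, so assume $\mu\ge22$. Take disjoint sets $U,U'\subseteq[s]$ of size $h$. A subscript $j$ denotes evaluation at $\theta_j$. Let $G=\sum_{j\in U}u_ju_j^T$ and, when $G$ is invertible, put

$$
\delta_j=u_j^TG^{-1}\sum_{j'\in U'}(\bar u-u_{j'}),\qquad j\in U .
$$

Define $\delta_j$ for $j\in U'$ by exchanging $U$ and $U'$. We have $\sum_{j\in U}\delta_ju_j=\sum_{j'\in U'}(\bar u-u_{j'})$. Adding the symmetric identity and multiplying by $\Sigma^{1/2}$ gives

$$
2hc=\sum_{j\in U\cup U'}(1+\delta_j)\sqrt{w_j}\,a_j .
$$

Suppose that both matrices are invertible and all $\delta_j>-1$. Then some $b_j$ is non-zero, and (2) gives $\inf_{C_i([s])}c^Ty>0$. It remains to bound the probability that these conditions fail.

The matrix $G$ is a sum of independent positive semi-definite matrices of norm at most one, and $\mathbb EG=\mu I$. The matrix Chernoff inequality [16, Thm. 1.1] gives $\Pr\{\lambda_{\min}(G)\le\mu/2\}\le ne^{-\mu/8}$.

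Condition on the scenarios in $U$, with $\lambda_{\min}(G)>\mu/2$, and fix $j\in U$. If $u_j=0$, then $\delta_j=0$. Otherwise, $\delta_j$ is a sum of independent centred terms bounded by $4|u_j|/\mu$, with total variance at most $4|u_j|^2/\mu$. By Bernstein's inequality, the conditional probability of $\delta_j\le-1$ is at most

$$
\exp\Big(-\frac{\mu}{11|u_j|}\Big)\le|u_j|^2e^{-\mu/11}.
$$

The last step uses $\mu/11\ge2$ and $1/t-1\ge\ln(1/t)$. Since $\mathbb E\sum_{j\in U}|u_j|^2\le n\mu$, the total failure probability is at most $2n(1+\mu)e^{-\mu/11}\le18ne^{-\mu/22}$. This proves (3).

*Step 3: the halfspace.* As $\mu\ge(\gamma s-1)/2$, the right side of (3) is less than $19ne^{-\gamma s/44}$. By continuity of probability, $f(y)=t-c^Ty$ satisfies (1) for all $s\le M$ when $t>0$ is small enough. ∎

The lemma concerns one fixed point. The next theorem covers all points of the random region $Q_i$ at once.

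**Theorem 1.** Consider Assumption 1. For any solver and any agent $i$,

$$
\Pr\{\mathbb V_i(Q_i)>\epsilon\}\le(13L)^{2n+2}\exp\Big(-\frac{\epsilon M}{250n}\Big).
$$

*Proof.* For each $z\in X_i$ with $V_i(z)>\epsilon$, take the function given by Lemma 1. The open sets $\{f>0\}$ cover all such points, so countably many functions $f_1,f_2,\dots$ suffice. By (Q1), if $\mathbb V_i(Q_i)>\epsilon$, some $f_j$ is non-negative at $k$ of the points $y_i^l$. By monotone convergence, it suffices to bound the probability of this event for any finite subfamily.

Let $\Lambda$ be the convex hull of that subfamily in the $(n+1)$-dimensional space of affine functions, equipped with a Euclidean norm. By Carathéodory's theorem, each $f\in\Lambda$ is a convex combination of $n+2$ members. Wherever $f\ge0$, one of them is non-negative. Hence, with $\kappa=\epsilon/(44n)$, every fixed $f\in\Lambda$ and fixed $I\subseteq[M]$ satisfy

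$$
\Pr\{C_i(I)\cap\{f\ge0\}\ne\emptyset\}\le20n(n+2)\,e^{-\kappa|I|}. \tag{4}
$$

*Step 1: $n+1$ solutions determine the halfspace.* For $A\subseteq[L]$, let $f_A$ be the unique minimum-norm element of

$$
\{f\in\Lambda: f(y_i^l)\ge0\text{ for all }l\in A\},
$$

when this set is non-empty. On the event under study, $f_E$ exists for some $E$ with $|E|=k$.

The convex set $\{f\in\Lambda:|f|<|f_E|\}$ and the halfspaces $\{f:f(y_i^l)\ge0\}$, $l\in E$, have no common point. By Helly's theorem, this already holds for at most $n+2$ of these sets. The first set must be among them, since all the others contain $f_E$. It follows that $f_E=f_A$ for some $A\subset E$ with $|A|=n+1$.

Consequently, there are disjoint $A,A'\subseteq[L]$, each of size $n+1$, such that

$$
f_A\text{ exists and }f_A(y_i^l)\ge0\text{ for all }l\in A'. \tag{5}
$$

*Step 2: the other solutions test it.* Fix $A$ and $A'$. For $l\in A'$ define

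$$
P_l=I_l\setminus\bigcup_{l'\in(A\cup A')\setminus\{l\}}I_{l'} .
$$

Condition on the index sets and on the scenarios indexed by $\bigcup_{l\in A}I_l$. This fixes $f_A$. The sets $P_l$ are disjoint, and their scenarios remain i.i.d. Since $y_i^l\in C_i(P_l)$, inequality (4) bounds the conditional probability of (5) by

$$
(20n(n+2))^{n+1}e^{-\kappa S},\qquad S=\sum_{l\in A'}|P_l| .
$$

The variable $S$ is binomial, with $M$ trials and success probability $\frac{n+1}k(1-\frac1k)^{k-1}\ge\frac1{2e}$. Since $\kappa\le1/44$,

$$
\mathbb Ee^{-\kappa S}\le\exp\Big(-\frac{M(1-e^{-\kappa})}{2e}\Big)\le\exp\Big(-\frac{\epsilon M}{250n}\Big).
$$

There are at most $(eL/(n+1))^{2n+2}$ pairs $(A,A')$. A union bound, with $n(n+2)\le(n+1)^2$ and $20e^2\le13^2$, concludes the proof. ∎

### 3.2 Guarantees for a coupled solution

The agents cannot choose their deep points separately, because the aggregate must remain feasible and cheap. We show that the aggregate can be kept exactly in the convex hull of the subsample aggregates, while each agent leaves its deep region only with a small probability.

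**Lemma 2.** Fix $y^1,\dots,y^L\in X$ with $L>K$. There is a finitely supported random vector $\hat x\in X$ that always satisfies $\sigma(\hat x)\in\operatorname{conv}\{\sigma(y^l):l\in[L]\}$, and for which

$$
\Pr\{\hat x_i\notin Q_i\}\le(p+1)K/L\qquad\text{for every }i\in[N].
$$

*Proof.* By (Q2), each $Q_i$ is non-empty. Let $Y_i=\operatorname{conv}\{y_i^l:l\in[L]\}$ and $H=\operatorname{conv}\{\sigma(y^l):l\in[L]\}$. Call $E\subseteq[N]$ admissible if the polytope

$$
\Pi_E=\Big\{x\in\prod_iY_i:\ \sigma(x)\in H,\ x_i\in Q_i\text{ for all }i\notin E\Big\}
$$

is non-empty. We claim that, for every probability measure $\omega$ on $[N]$, some admissible $E$ has $\omega(E)\le(p+1)K/L$.

Let $Z$ be the set of $x\in\prod_iY_i$ with $\omega\{i:x_i\notin Q_i\}\le K/L$. It is a finite union of polytopes, and hence compact. For $\lambda\in\mathbb R^p$ put

$$
E_l=\Big\{i:\ \lambda^TB_iy_i^l>\max_{z\in Q_i}\lambda^TB_iz\Big\}.
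$$

By (Q2), each agent belongs to at most $K$ of these sets. Thus $\omega(E_l)\le K/L$ for some $l$. Set $x_i=y_i^l$ for $i\in E_l$, and let $x_i$ attain the maximum over $Q_i$ otherwise. Then $x\in Z$ and $\lambda^T\sigma(x)\ge\lambda^T\sigma(y^l)$.

Since $\lambda$ was arbitrary, the compact convex sets $\operatorname{conv}\sigma(Z)$ and $H$ cannot be strictly separated, so they intersect. By Carathéodory's theorem, some convex combination $x$ of $p+1$ points of $Z$ has $\sigma(x)\in H$. If the $i$-th components of all these points lie in $Q_i$, so does $x_i$. The remaining agents have weight at most $(p+1)K/L$, which proves the claim.

The minimax theorem for finite games now gives a distribution on admissible sets with $\Pr\{i\in E\}\le(p+1)K/L$ for all $i$. Draw $E$ from it, and let $\hat x$ be the minimum-norm point of $\Pi_E$. ∎

There are finitely many possible families of admissible sets. Fixing one minimax distribution for each makes the construction measurable in $y^1,\dots,y^L$. We call the resulting decision rule the *subsampling rule*.

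**Theorem 2.** Consider Assumption 1. Let $L=\lceil4(p+1)(n+1)^2/\beta\rceil$ and

$$
M\ge\frac{250n}{\epsilon}\Big((2n+2)\ln(13L)+\ln\frac2\beta\Big). \tag{6}
$$

For any number of agents and any solver, the subsampling rule satisfies $J(\hat x)\le\max_lJ(y^l)$ and

$$
\Pr\{V_i(\hat x_i)>\epsilon\}\le\beta\qquad\text{for every }i\in[N].
$$

If the solver is exact, then $J(\hat x)\le J_M^*\le J^*_{\rm rob}$ almost surely, and the rule is $(\epsilon,\beta)$-certified.

*Proof.* If $V_i(\hat x_i)>\epsilon$, then $\mathbb V_i(Q_i)>\epsilon$ or $\hat x_i\notin Q_i$. The first event has probability at most $\beta/2$ by Theorem 1. So does the second, by Lemma 2 and $K\le2(n+1)^2$.

The cost bound follows from Lemma 2 and the convexity of $g$. Each subsample program is a relaxation of $\mathrm P_M$, so an exact solver gives $J(y^l)\le J_M^*$. ∎

Replacing $\beta$ by $\beta/N$ certifies all agents on a single event, with a sample size logarithmic in $N$. The decision $\hat x$ may violate some sampled constraints. By Proposition 1, no agent-independent rule with cost at most $J_M^*$ can avoid this.

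The method also covers the programs with multiple chance constraints of [4], whose constraints may involve overlapping variables.

**Corollary 1.** Consider minimizing a continuous convex $J$ over a compact convex $X\subset\mathbb R^d$, subject to $F_ix\in X_i(\theta)$ for $i\in[N]$. Here $F_i\in\mathbb R^{n\times d}$, the sets $X_i(\theta)$ are as in Assumption 1, and the robust program is feasible. Let $y^1,\dots,y^L$ be subsample minimizers generated as above, with $L>(d+1)(k-1)$, and define $Q\subset\mathbb R^d$ from them as in Definition 4.

Then $Q$ is non-empty and its points cost at most the scenario value. Moreover, if

$$
M\ge\frac{250n}\epsilon\Big((2n+2)\ln(13L)+\ln\frac N\beta\Big),
$$

then with probability at least $1-\beta$, every $x\in Q$ satisfies $V_i(F_ix)\le\epsilon$ for all $i$.

*Proof.* The argument for (Q2), applied in $\mathbb R^d$, gives $Q\ne\emptyset$. The cost bound follows from convexity. The set $F_iQ$ lies in the deep region of the points $F_iy^l$, so Theorem 1 and a union bound apply. ∎

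The sample size is thus logarithmic in the numbers of variables and constraints. With $L$ of order $nd^2$, a point of $Q$ can be found with high probability in polynomial time by the approximate centerpoint algorithm of [17].

## 4. Limitations of all decision rules

For $n=1$ the coupling is irrelevant. Each $X_i(\theta)$ is an interval, and treating its two endpoints separately gives $\Pr\{\mathbb V_i(C_i([M]))>\epsilon\}\le2(1-\epsilon/2)^M$. We now show that this stops at $n=2$. The reason is that one choice of convex weights cannot give deep points for many planar configurations at once.

**Lemma 3.** Let $R\ge2$, $\rho_1=100R^2$ and $\rho_{i+1}=\rho_i^{4R}$. Put $v_i^t=(\rho_i^t,\rho_i^{2t})$ for $t=0,\dots,R-1$. For every probability vector $\alpha$, and for all but at most $R$ indices $i$, there is $t$ such that

$$
\sum_s\alpha_sv_i^s\notin\operatorname{conv}\{v_i^s:s\ne t\}. \tag{7}
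$$

*Proof.* The intervals $[\rho_i^{-2R},\rho_i^{-1/2})$ are disjoint, so at most $R$ of them contain a coordinate of $\alpha$. Take any other $i$ and write $\rho=\rho_i$. Let $t$ be the largest index with $\alpha_t\ge\rho^{-1/2}$. It exists because $\max_s\alpha_s\ge1/R$. Then $\alpha_s<\rho^{-2R}$ for all $s>t$.

The affine function $f(u,v)=(\rho^{t-1}+\rho^{t+1})u-v-\rho^{2t}$ satisfies

$$
f(v_i^s)=(\rho^s-\rho^{t-1})(\rho^{t+1}-\rho^s).
$$

This value is non-positive for $s\ne t$. It is at least $\rho^{2t+1}/4$ for $s=t$, at least $-\rho^{2t}$ for $s<t$, and at least $-\rho^{2R-2}$ for $s>t$. Therefore

$$
f\Big(\sum_s\alpha_sv_i^s\Big)\ge\frac{\rho^{2t+1/2}}4-\rho^{2t}-R\rho^{-2}>0,
$$

which proves (7). ∎

**Theorem 3.** Let $\epsilon\le1/8$ and $\beta\le1/6$.

1. For all $N,n,p\ge1$, we have $M^*\ge\frac1{3\epsilon}\ln\frac{1-\beta}\beta$.
2. If $n\ge2$ and $\min\{N,p/n\}\ge8$, then

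$$
M^*>\frac{\lfloor n/2\rfloor}{32\epsilon}\Big\lfloor\log_2\frac{\min\{N,p/n\}}4\Big\rfloor .
$$

*Proof.* Part 1 is the standard two-point argument. Let one agent minimize a coordinate $u\in[0,1]$ subject to $u\ge\theta$, where $\theta\in\{0,1\}$, and fix all other coordinates at zero. Since $\mathbb P$ may be concentrated at $0$, a certified rule returns $u=0$ on the all-zero sample with probability at least $1-\beta$. Taking $\mathbb P\{\theta=1\}=2\epsilon$ then forces $(1-\beta)(1-2\epsilon)^M\le\beta$. The claim follows from $-\ln(1-2\epsilon)\le3\epsilon$.

For part 2, let $r=\lfloor n/2\rfloor$, $q=\lfloor\log_2(\min\{N,p/n\}/4)\rfloor$ and $R=2^q$. Identify each $t\in\{0,\dots,R-1\}$ with its binary digits $(t_1,\dots,t_q)$.

*The program.* The first $4R$ agents are active, and the others have $X_i=\{0\}$. An active agent has $r$ planar components $x_i^a\in\operatorname{conv}\{v_i^t:0\le t<R\}$, $a\in[r]$, and a zero last coordinate if $n$ is odd. Since $4Rn\le p$, the aggregate can list all active decisions. Let $J(x)=0$ if there are probability vectors $\alpha^1,\dots,\alpha^r$ with

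$$
x_i^a=\sum_t\alpha_t^av_i^t\quad\text{for all active }i\text{ and all }a,
$$

and let $J(x)=+\infty$ otherwise. This is the indicator function of a polytope.

There is a null scenario, which imposes nothing. Every other scenario is a triple $(a,j,\xi)\in[r]\times[q]\times\{0,1\}$, which imposes

$$
x_i^a\in\operatorname{conv}\{v_i^t:t_j=\xi\}\quad\text{for every active }i .
$$

*The distributions.* For $b\in\{0,1\}^{r\times q}$, let $\mathbb P_b$ give mass $8\epsilon/(rq)$ to each triple $(a,j,b_{aj})$, and the remaining mass to the null scenario. Concentrating $\alpha^a$ on the $a$-th row of $b$ shows that $J^*_{\rm rob}=0$.

Suppose that a certified rule uses $M\le rq/(32\epsilon)$ scenarios, and draw $b$ uniformly. If $J(\hat x)=0$, let $W_i$ be the fraction of pairs $(a,j)$ for which $\hat x_i$ violates $(a,j,b_{aj})$, so that $V_i(\hat x_i)=8\epsilon W_i$. Otherwise, put $W_i=1$. Certification gives $\Pr\{W_i>1/8\}\le1/6$, and hence

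$$
\mathbb EW_i\le\frac18+\frac78\cdot\frac16=\frac{13}{48}. \tag{8}
$$

*The contradiction.* Condition on the sample and on $\hat x$. The bits $b_{aj}$ that do not occur in the sample remain uniform. If $J(\hat x)=0$, Lemma 3 shows that, in each plane $a$, at least three quarters of the active agents satisfy (7) for some $t$. Such an agent violates $(a,j,b_{aj})$ whenever $t_j\ne b_{aj}$. For an unobserved bit, this has probability $1/2$.

Thus the conditional mean of $\frac1{4R}\sum_{i\le4R}W_i$ is at least $3/8$ times the fraction of unobserved bits. This also holds trivially when $J(\hat x)=+\infty$. The expected fraction of unobserved bits is at least $1-8\epsilon M/(rq)\ge3/4$. Therefore

$$
\frac1{4R}\sum_{i\le4R}\mathbb EW_i\ge\frac9{32}>\frac{13}{48},
$$

contradicting (8). ∎

The proof bounds an average over the active agents. The logarithm is therefore a real cost of the coupling, and is present even when simultaneous confidence is not required.

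**Corollary 2.** Fix $n\ge2$. There are constants $c_n,C_n>0$ such that, for all $N,p\ge1$, $\epsilon\le1/8$ and $\beta\le1/6$,

$$
\frac{c_n}\epsilon\ln\frac{\min\{N,p\}}\beta\ \le\ M^*\ \le\ \frac{C_n}\epsilon\ln\frac{\min\{N,p\}}\beta .
$$

*Proof.* Put $m=\min\{N,p\}$. The range of $\sigma$ has dimension at most $nm$, so Theorem 2 applied on that range gives the upper bound.

If $m\ge64n^2$, the integer $q$ in the proof of Theorem 3 is at least $\frac12\log_2m$. The two parts of that theorem then give the lower bound. If $m<64n^2$, part 1 suffices. ∎

## 5. Application to electric vehicle charging

The two charging problems of [1] have, respectively, uncertain vehicle constraints and an uncertain price. We treat both together.

Vehicle $i$ selects a schedule $x_i\in X_i(\theta)\subset\mathbb R^n$. The set may describe power limits, an energy target and any convex battery model. The fleet pays $\phi_0(s)+\phi(s,\theta)$ for its total demand $s=\sum_ix_i$. Both terms are continuous and convex in $s$, and $\phi$ is measurable in $\theta$ and bounded on $\sum_iX_i\times\Theta$. Prices and vehicle constraints may be arbitrarily dependent.

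Introduce the operator as one more agent, with decision $(s,\eta)$ in a suitable compact convex set and constraint $\phi(s,\theta)\le\eta$. Take the aggregate to be $(\sum_ix_i,s,\eta)$. Let $g=\phi_0(s)+\eta$ when $s=\sum_ix_i$, and $g=+\infty$ otherwise. After padding the schedules with a zero, the local dimension is $n+1$ and $p=2n+1$.

By Theorem 2, $O(n^2\epsilon^{-1}\ln(2n/\beta))$ recorded days suffice for a fleet of any size. The announced cost $\phi_0(\hat s)+\hat\eta$ is at most the scenario value. With confidence $1-\beta$, it is exceeded on a new day with probability at most $\epsilon$. Each vehicle has the same guarantee for its own schedule.

## 6. Concluding remarks

With shared scenarios, the scenario optimizer can require a sample size linear in the number of agents. Subsampling removes this dependence without increasing the cost. What remains is a logarithmic dependence on the dimension of the coupling, which no decision rule can avoid once $n\ge2$.

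The dependence on $n$ is not settled: our upper bound is quadratic and our lower bound is linear, up to logarithms. The constants in (6) are large, and we make no efficiency claim for the minimax step in Lemma 2. Our negative examples use constraints of high descriptive complexity. For families of small VC dimension, uniform convergence [7] may give better bounds. Finally, Theorem 2 accepts equilibria as subsample solutions, but their combination need not be an equilibrium. Preserving that property is a natural next question.
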